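# Towards the Limits of Macro-AUC oriented Multi-Label Continual Learning: A Memory Staircase for Rarely Repeated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Label Continual Learning (MLCL), a task typically contains only samples that are positive for one of its labels, with all other labels masked. Zhang et al. (2024) bound the Macro-AUC risk inside each task. We ask how far such a guarantee can be extended to the population from which the tasks are cut. We consider $T$ tasks over $N$ input types. A sample is shown to each eligible task independently with probability $\rho$, and the learner carries $b$ bits between tasks. For fixed $T$, a fixed and sufficiently large set of equally rare labels, enough data, and $N\to\infty$, we find the exact limiting minimax risk whenever
$$N\rho^{1-j}\log(N/\rho)\ll b\ll N\rho^{-j},\qquad 1\le j<T.$$
Over distributions with Bayes risk at most $r$, it equals $\kappa_jr$ plus an explicit imbalance term, capped at $1/2$. The constants $\kappa_j$ are explicit, exceed one, and behave as $2\sqrt T/(\pi j)$ when $j=o(\sqrt T)$. In this model, approaching the Bayes risk requires order $N\rho^{1-T}$ bits, and this suffices up to a logarithmic factor.

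## 1 Introduction

A class-incremental learner is trained one task at a time and deployed without a task identifier. The score of each label must therefore rank all inputs, including those outside the task in which the label was learned.

For multi-label data, ranking quality is commonly measured by Macro-AUC. Zhang et al. (2024) optimize it in MLCL with a reweighted margin loss (RLDAM) and a memory rule that retains label ratios (WRU). They give two generalization bounds. The batch bound concerns the whole data distribution, whereas the continual bound concerns a sum of within-task risks. It is natural to ask whether a better loss or memory rule could give a continual learner the batch target.

Since Macro-AUC treats labels separately, masking may appear harmless. However, the tasks also select their samples by label. Suppose that each of two tasks contains 100 inputs of some type. These may be the same 100 samples or 200 different ones. Each task looks the same in both cases, but the conditional label probabilities at that type differ by a factor of two.

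The missing information lies in samples that recur across tasks, which Zhang et al. explicitly allow in their Assumption 1(3). Recognizing a recurrence requires memory. We quantify that assumption by a probability $\rho$ and determine what a given amount of memory achieves.

Our contributions, for finitely many input types, are as follows.

1. We give a learner whose population risk is at most $\kappa_j$ times the Bayes risk, up to imbalance and estimation terms.
2. For sufficiently many equally rare labels, we prove a matching lower bound for every learner with bounded state, at every sample size.
3. When repeats are rare, these bounds determine a staircase with exact heights. Each step down multiplies the required memory by $1/\rho$, up to a logarithmic factor.

## 2 Preliminaries

**Notations.** Write $[n]=\{1,\dots,n\}$. A primed random variable is an independent copy. Information is measured in bits, and $\mathrm{TV}$ is total variation distance. The symbol $C_T$ denotes constants depending only on $T$, and $A\ll B$ means $A/B\to0$.

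### 2.1 Problem Setup

**Population and tasks.** The labels $[K]$ are partitioned into $\mathbb K^1,\dots,\mathbb K^T$, with $T\ge2$. Task $t$ is *active* for $\mathbf y\in\{0,1\}^K$ if $y_k=1$ for some $k\in\mathbb K^t$. Let $\nu$ be the number of active tasks.

**Assumption 1 (For masked MLCL).**

1. Under the population distribution $P$, an input is $\mathbf x=(z,\omega)$. Its *type* is $z\in[N]$. Its *identity* $\omega$ is uniform on $[0,1]$ and independent of $(z,\mathbf y)$.
2. Every sample has $\nu\ge1$, and $\tau_k=P(y_k=1)\in(0,1/2]$ for all $k$.
3. A $\mathrm{Poisson}(n)$ number of samples is drawn i.i.d. from $P$. Each is shown to each of its active tasks independently with probability $\rho\in(0,1]$. The dataset $\mathbb D^t$ is the set of records $(\mathbf x,\mathbf y_{\mathbb K^t})$ shown to task $t$.

The identity models details that make a sample recognizable but say nothing about its labels. The benchmark construction of Zhang et al. corresponds to $\rho=1$. Smaller $\rho$ describes tasks that each annotate part of a shared pool.

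**Learners.** A *$b$-bit learner* knows $N,n,\rho$ and the partition, and has a free random seed. For $t<T$, it computes a state $\mathcal M^t\in\{0,1\}^b$ from $\mathcal M^{t-1}$ and $\mathbb D^t$. It computes its predictor $\hat f=(\hat f_1,\dots,\hat f_K)$ from $\mathcal M^{T-1}$ and $\mathbb D^T$. The state includes parameters as well as stored samples. Computation within a task is unrestricted.

### 2.2 Evaluation Measure

Let $\psi(x)$ equal $1$, $1/2$ or $0$ for $x<0$, $x=0$ or $x>0$, so that ties count one half. One minus the population Macro-AUC is
$$R(f)=\frac1K\sum_kR_k(f_k),\qquad R_k(f_k)=\mathbb E\,\psi\big(f_k(\mathbf x^+)-f_k(\mathbf x^-)\big),$$
where $\mathbf x^+\sim P(\cdot\mid y_k=1)$ and $\mathbf x^-\sim P(\cdot\mid y_k=0)$ are independent. The Bayes risk is $R^*=\min_fR(f)$.

We may assume that predictors depend only on $z$. Indeed, fixing an independent random identity for each type preserves the expected risk.

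For $a,p\in\mathbb R_{\ge0}^N$, define
$$\mathcal L(f;a,p)=\sum_{z,z'}a(z)p(z')\psi\big(f(z)-f(z')\big).$$
Scoring by $a/p$ orders every pair optimally, so the minimum over $f$ is
$$\mathcal L^*(a,p)=\frac12\sum_{z,z'}\min\{a(z)p(z'),\,a(z')p(z)\}.\tag{1}$$
Now take $p(z)=P(z)$ and $a_k(z)=P(z,y_k=1)$. Splitting $p=(p-a_k)+a_k$ gives
$$R_k(f_k)+\frac{\tau_k}{2(1-\tau_k)}=\frac{\mathcal L(f_k;a_k,p)}{\tau_k(1-\tau_k)}.\tag{2}$$
The vector $a_k$ can be estimated within one task. The difficulty is to estimate $p$.

## 3 Method

Our learner first estimates each $p(z)$ up to a known factor. It then chooses a ranking that is good throughout the remaining uncertainty.

### 3.1 Linking Repeated Samples in Memory

Pooling the tasks weights a sample by $\nu$. Counting its occurrences in pairs of tasks gives access to $\binom\nu2$, and so on. The best uniformity available from intersections of at most $j$ tasks is
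$$c_j=\min\big\{c:\ \exists\text{ polynomial }g,\ \deg g\le j,\ g(0)=0,\ 1\le g(\nu)\le c\ \ \forall\nu\in[T]\big\}.\tag{3}$$

Write an optimal polynomial as $g(\nu)=\sum_{d=1}^jg_d\binom\nu d$, and put
$$\hat g(o)=\sum_{d=1}^jg_d\,\rho^{-d}\binom od.$$
A sample occurs in $O\sim\mathrm{Bin}(\nu,\rho)$ tasks, and $\mathbb E\,\hat g(O)=g(\nu)$. We can therefore estimate
$$v(z)=p(z)\,\mathbb E[g(\nu)\mid z],\qquad\text{which satisfies}\qquad v/c_j\le p\le v.$$

### 3.2 Ranking with Masses Known up to a Factor

For $c\ge1$, set $\sigma=(c+1)/(2\sqrt c)$. Let $\gamma\in(0,\pi/2)$ be the unique solution of
$$\gamma+\sigma\sin\gamma=\sigma+\cos\gamma,\tag{4}$$
and define
$$\kappa(c)=\left(1-\frac{(c-1)(1+\sin\gamma)}{2(c+1)+4\sqrt c\cos\gamma}\right)^{-1},\qquad \kappa_j=\kappa(c_j).\tag{5}$$

**Proposition 1 (Robust ranking, full proof in Appendix A.2).** For all $a,v\in\mathbb R_{\ge0}^N$ and $c\ge1$, there is a distribution $\Pi(a,v,c)$ over rankings of $[N]$ such that
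$$\mathbb E_{f\sim\Pi}\,\mathcal L(f;a,p)\le\kappa(c)\,\mathcal L^*(a,p)\qquad\text{whenever }v/c\le p\le v.$$

**Algorithm 1: Link and rank.** The parameters are $j\in[T]$ and an integer $2\le M\le n\rho$.

1. In every task, keep the records with $\omega<M/(n\rho)$.
2. Divide this range of $\omega$ into $T^2M^3$ equal intervals. For each kept record, store its task, type, visible labels and interval index. If there are more than $2T^2M$ records, stop and output a constant predictor.
3. After task $T$, treat records with the same type and interval index as one sample. Let $o$ be its number of records.
4. Let $\hat a_k(z)$ be the number of kept records of type $z$ showing $y_k=1$, divided by $M$. Set $\hat v(z)=\max\{0,(\rho/M)\sum\hat g(o)\}$, summing over kept samples of type $z$.
5. For each $k$, output $\hat f_k\sim\Pi(\hat a_k,\hat v,c_j)$.

## 4 Theoretical Analyses

We first describe the constants, then give the guarantee of Algorithm 1, and finally prove that its constants cannot be improved.

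**Proposition 2 (Size of the constants, full proof in Appendix A.3).** We have
$$c_1=T,\qquad c_2=\lfloor(T+1)^2/4\rfloor/T,\qquad c_T=1,\qquad |c_j-T/j^2|\le1.$$
Moreover, $\kappa_j>1$ for $j<T$, $\kappa_T=1$, and $\kappa(c)\sim2\sqrt c/\pi$ as $c\to\infty$.

**For the linking learner.** The following guarantee allows arbitrary label frequencies in $(0,1/2]$.

**Theorem 1 (Population learning guarantee, full proof in Appendix B).** Under Assumption 1, Algorithm 1 uses at most $C_TM(K+\log(NM))$ bits, and
$$\mathbb E R(\hat f)\le\kappa_jR^*+\frac{\kappa_j-1}{2K}\sum_k\frac{\tau_k}{1-\tau_k}+C_T\sqrt{\frac NM}\left(\rho^{-(j-1)/2}+\frac1K\sum_k\frac1{\sqrt{\tau_k}}\right).$$

**For arbitrary learners.** Suppose now that each task has $K/T$ labels. Fix $r$ and $\tau$ with
$$0<r\le\tfrac12,\qquad 2T/K\le\tau\le2r/T.\tag{6}$$
Let $\mathcal P_N$ contain the distributions in Assumption 1 with $R^*\le r$ and $\tau_k=\tau$ for all $k$. Define
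$$V_j=\min\left\{\frac12,\ \kappa_jr+(\kappa_j-1)\frac{\tau}{2(1-\tau)}\right\}.$$

**Theorem 2 (Memory lower bound, full proof in Appendix C).** Assume tasks with equally many labels and (6). Let $1\le j<T$ and $\varepsilon>0$. There is $N_0=N_0(T,K,\varepsilon)$ such that, for every $N\ge N_0$, some finite family in $\mathcal P_N$ has the following properties.

1. For all $n,\rho$ and $t$, the law of $\mathbb D^t$ is the same for every member.
2. For all $n,\rho,b$ and every $b$-bit learner, some member satisfies
$$\mathbb ER(\hat f)\ge V_j-\varepsilon-6T\sqrt{\frac{N_0\,b\,\min\{1,8T\rho\}^j}{N}}.$$
3. If the datasets are instead drawn independently with those laws, then every learner, even with unlimited memory, has $\mathbb ER(\hat f)\ge V_j-\varepsilon$ on some member.

**Corollary 1 (The staircase).** Fix $T,K,r,\tau$ and $j<T$ as in Theorem 2. Let $N\to\infty$, with $n,\rho,b$ varying so that
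$$n\gg N\rho^{-j},\qquad N\rho^{1-j}\log(N/\rho)\ll b\ll N\rho^{-j}.$$
Then
$$\inf_{b\text{-bit learners}}\ \sup_{P\in\mathcal P_N}\mathbb ER(\hat f)\longrightarrow V_j.$$

*Proof.* Theorem 2 gives a lower limit of at least $V_j-\varepsilon$ for every $\varepsilon>0$. For the upper limit, fix $A\ge2$ and take $M=\lceil AN\rho^{1-j}\rceil$. Eventually $M\le n\rho$ and Algorithm 1 fits in $b$ bits. The last term of Theorem 1 is $O(A^{-1/2})$, and $A$ is arbitrary. A constant predictor attains $1/2$. ∎

**Remark.**

**(1) The target of the continual bound.** Theorem 2 does not contradict the within-task bound of Zhang et al. It shows that their guarantee cannot in general be strengthened to population optimality by changing the loss or the margins. With one-hot type features, their kernel class contains a Bayes-optimal predictor, so the gap is not an approximation error.

**(2) Retaining each task is insufficient.** By part 1, the lower bound survives if every task distribution is supplied for free. This includes the population values of the ratios retained by WRU, and ideal per-task teachers.

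**(3) The cost of consistency.** If $r<1/2$, then $V_{T-1}>r$. Uniformly vanishing excess risk therefore requires $b=\Omega(N\rho^{1-T})$, however large $n$ is. With enough data, Theorem 1 at $j=T$ attains any fixed excess risk using $O(N\rho^{1-T}\log(N/\rho))$ bits.

**(4) Complete repetition.** The ranges in Corollary 1 require $\rho\log(N/\rho)\to0$. At $\rho=1$, the lower bound $V_1$ holds for $b\ll N$. The excess risk vanishes when $b\gg N\log N$ and $n\gg N$.

## 5 Related Work

**Continual Learning.** Knoblauch et al. (2020), Chen et al. (2022) and Xu (2026) prove memory requirements for preserving performance on earlier tasks. Our lower bound remains when each task is known perfectly. Kim et al. (2022) separate within-task prediction from task identification for single-label data. There, $\nu\equiv1$, and our obstruction is absent.

**Multi-Label Continual Learning and Macro-AUC.** Zhang et al. (2024) is the closest work. Dong et al. (2023) evaluate on the union of the tasks and address absent labels by pseudo-labeling. Wu et al. (2023) and Shao and Wu (2025) give batch upper bounds for Macro-AUC.

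Equation (1) is the classical optimal ranking formula (Clémençon et al. 2008), and (2) is a case of the contamination identity of Menon et al. (2015). Menon et al. (2016) show that instance-dependent corruption can destroy AUC consistency. Sahoo et al. (2022) study worst-case risk under bounded sampling bias. We are not aware of an earlier determination of (5) or of the staircase.

**Distinct Elements and Communication.** Estimating $p(z)$ is a distinct-elements problem. Our estimator follows the unbiased counting idea of Goodman (1949) and the coordinated sampling of Gibbons and Tirthapura (2001). Moment matching and polynomial approximation give sample complexity bounds for such problems (Raskhodnikova et al. 2009; Wu and Yang 2016). Here they determine memory requirements at unlimited sample size.

Lovett and Zhang (2023) prove space lower bounds for other planted repetitions in streams. Our proof uses conditional information costs (Bar-Yossef et al. 2004) together with strong data processing, as in Braverman et al. (2016).

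## 6 Numerical Illustration

We report no training experiments. The table evaluates (3) and (5) for the first two steps, with $\kappa_j$ rounded to two decimals.

| $T$ | $c_1$ | $\kappa_1$ | $c_2$ | $\kappa_2$ |
|---|---|---|---|---|
| 2 | 2 | 1.23 | 1 | 1 |
| 5 | 5 | 1.69 | 9/5 | 1.19 |
| 8 | 8 | 2.03 | 5/2 | 1.32 |
| 9 | 9 | 2.13 | 25/9 | 1.37 |

For example, take eight tasks and $r=1/4$, with labels satisfying (6). The best Macro-AUC is at least $0.75$. On the first step, no learner can asymptotically guarantee more than $0.5$.

## 7 Conclusion and Discussion

Under label masking, memory is needed both to retain tasks and to learn how they overlap. For finite type spaces and rare repeats, we determined the exact limiting cost of the second requirement on each step of the staircase.

The hard distributions have noisy labels. Condition (6) requires $K\ge T^2/r$, which exceeds the label counts in the benchmarks of Zhang et al. We do not determine the risk in the transitions between steps, and we make no claim about running time.

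## Appendix A: The Optimal Ranking Constant

### A.1 An Extremal Distribution

Call $W$ *admissible* if it is obtained by drawing $u\in[1/c,1]$ from some law, and then drawing $W\in\{u,cu\}$ with conditional mean one. Mixtures of admissible laws are admissible.

**Lemma 1 (Extremal overlap).** The minimum of $\mathbb E\min(W,W')$ over admissible laws is $1/\kappa(c)$.

*Proof.* The case $c=1$ is immediate. For $c>1$, put $s=\sqrt c$, $C=1/(\sigma+\cos\gamma)$ and $m=1/\kappa(c)$. By (5),
$$1-m=\frac{C(c-1)(1+\sin\gamma)}{4s}.\tag{7}$$

*The candidate.* Let $\alpha_0=\pi/4-\gamma/2$ and $\alpha_1=\pi/4+\gamma/2$. On $[\alpha_0,\alpha_1]$, define
$$D(\alpha)=\sin\alpha+s\cos\alpha,\qquad u(\alpha)=\frac{\cos\alpha+s\sin\alpha}{sD(\alpha)}.$$
Direct calculation gives
$$cu-1=\frac{(c-1)\sin\alpha}{D},\qquad 1-u=\frac{(c-1)\cos\alpha}{sD},\qquad \frac{du}{d\alpha}=\frac{c-1}{sD^2}.\tag{8}$$

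Let $W^*$ put mass $CD\sin\alpha\,d\alpha$ at $u(\alpha)$ and mass $(C/s)D\cos\alpha\,d\alpha$ at $cu(\alpha)$. By (8), the conditional mean given $\alpha$ is one. The total masses of the two parts are
$$\frac C2(\gamma+s\sin\gamma)\qquad\text{and}\qquad\theta:=\frac C2\Big(\gamma+\frac{\sin\gamma}s\Big).$$
They sum to one by (4), so $W^*$ is admissible.

Equation (4) also gives $D(\alpha_0)^2=s\gamma+c\sin\gamma$ and $D(\alpha_1)^2=s\gamma+\sin\gamma$. Hence
$$1-\theta=\frac{C}{2s}D(\alpha_0)^2,\qquad\theta=\frac C{2s}D(\alpha_1)^2.\tag{9}$$
Let $S(x)=\Pr(W^*>x)$. For $u=u(\alpha)$,
$$S(u)-S(cu)=\frac C{2s}D^2.\tag{10}$$
Indeed, the two sides agree at $\alpha_0$, and both have $\alpha$-derivative $CD(\cos\alpha/s-\sin\alpha)$.

*The certificate.* Define $\phi(x)=\mathbb E\min(x,W^*)=\int_0^xS$ and
$$F(u)=(cu-1)\phi(u)+(1-u)\phi(cu),\qquad u\in[1/c,1].$$
For admissible $W$, we have $\mathbb E[\phi(W)\mid u]=F(u)/((c-1)u)$.

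The function $F$ is continuously differentiable. Write $u_i=u(\alpha_i)$. On $(u_0,u_1)$, equations (8) and (10) give
$$\begin{aligned}F''(u)&=2c\big(S(u)-S(cu)\big)+(cu-1)\tfrac{d}{du}S(u)+c(1-u)\tfrac d{du}[S(cu)]\\&=sCD^2-C(c-1)\big/\tfrac{du}{d\alpha}=0.\end{aligned}$$
Thus $F$ equals an affine function $\ell$ there. On the two outer intervals it is quadratic, and matching values and derivatives gives
$$\begin{aligned}u\le u_0:\quad F(u)&=(cu-1)u+(1-u)\big(\phi(1)+\theta(cu-1)\big)\\&=\ell(u)+c(1-\theta)(u-u_0)^2,\\ u\ge u_1:\quad F(u)&=(cu-1)\big(\phi(1)-\theta(1-u)\big)+1-u\\&=\ell(u)+c\theta(u-u_1)^2.\end{aligned}$$
In each case, the last equality is a polynomial identity. Evaluate the first identity at $u=1$ and the second at $u=1/c$. Since $\cos^2\alpha_0=\sin^2\alpha_1=(1+\sin\gamma)/2$, equations (7)–(9) give
$$c(1-\theta)(1-u_0)^2=\theta(cu_1-1)^2=(c-1)(1-m).$$
It follows that $\ell(1)=m(c-1)$ and $\ell(1/c)=m(c-1)/c$. Therefore $F(u)\ge\ell(u)=m(c-1)u$, with equality on $[u_0,u_1]$.

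*Conclusion.* We have shown that $\int S^2=\mathbb E\phi(W^*)=m$. For any admissible $W$ with survival function $S_W$, we have $\int S_WS=\mathbb E\phi(W)\ge m$. Cauchy–Schwarz yields $\mathbb E\min(W,W')=\int S_W^2\ge m$. ∎

### A.2 Proof of Proposition 1

For $q\in[0,1]^N$, let $p_q$ have independent coordinates, with $p_q(z)=v(z)$ with probability $q(z)$ and $p_q(z)=v(z)/c$ otherwise. Its mean $\bar p_q$ ranges over the box $[v/c,v]$.

With sums restricted to types having $a(z),v(z)>0$, define
$$\begin{aligned}H(q)&=\frac12\sum_{z,z'}a(z)a(z')\,\mathbb E\min\left\{\frac{p_q(z)}{a(z)},\frac{p'_q(z')}{a(z')}\right\}\\&=\frac12\int_0^\infty\Big(\sum_za(z)\Pr\big(p_q(z)>xa(z)\big)\Big)^2dx.\end{aligned}$$
The second form shows that $H$ is a convex quadratic. The first form and Jensen's inequality give $H(q)\le\mathcal L^*(a,\bar p_q)$.

Put $\eta_z=\bar p_q(z)/a(z)$ and $W_z=p_q(z)/\bar p_q(z)$. Each $W_z$ is admissible, and
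$$\begin{aligned}2H(q)&\ge\sum_{z,z'}a(z)a(z')\min(\eta_z,\eta_{z'})\,\mathbb E\min(W_z,W'_{z'})\\&=\int_0^\infty\sum_{\eta_z,\eta_{z'}>x}a(z)a(z')\,\mathbb E\min(W_z,W'_{z'})\,dx\\&\ge\frac1{\kappa(c)}\int_0^\infty\Big(\sum_{\eta_z>x}a(z)\Big)^2dx=\frac{2\mathcal L^*(a,\bar p_q)}{\kappa(c)}.\end{aligned}$$
The last inequality applies Lemma 1 to the $a$-weighted mixture of the $W_z$ with $\eta_z>x$.

Consider the payoff $\mathbb E_{f\sim\Pi}\mathcal L(f;a,\bar p_q)-\kappa(c)H(q)$. It is continuous, linear in $\Pi$ and concave in $q$, on compact convex domains. For each $q$, its minimum over $\Pi$ is nonpositive. By the minimax theorem, one $\Pi$ makes it nonpositive for all $q$. The bound $H(q)\le\mathcal L^*(a,\bar p_q)$ finishes the proof. ∎

### A.3 Proof of Proposition 2

Clearly $c_1=T$. For $j=2$, the function $g(\nu)/\nu$ is affine. The constraints at $1$ and $T$ force $g(\nu)\ge\nu(T+1-\nu)/T$ on $[T]$. This polynomial is itself feasible, which gives $c_2$.

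Interpolation gives $c_T=1$. For $j<T$, the nonzero polynomial $g-1$ cannot have $T$ roots. Thus $c_j>1$, and $\kappa_j>1$ by (5).

For the upper estimate, let $\mathsf T_j$ be the Chebyshev polynomial and $x_0=(T+1)/(T-1)$. Take
$$g(\nu)=\frac{\mathsf T_j(x_0)-\mathsf T_j\big(x_0-2\nu/(T-1)\big)}{\mathsf T_j(x_0)-1}.$$
Since $\mathsf T_j(x_0)-1\ge j^2(x_0-1)$, this gives $c_j\le1+(T-1)/j^2$.

For the lower estimate, we argue as Nisan and Szegedy (1994) do. An optimal $g$ has $d=\max_{[0,T]}|g'|\ge1$, and its values on $[0,T]$ lie in $[-d/2,c_j+d/2]$. Markov's polynomial inequality bounds $d$ by $j^2/T$ times the length of this range. So $d\le j^2(c_j+d)/T$, which implies $c_j\ge T/j^2-1$.

Finally, (4) reads $\sigma(1-\sin\gamma)=\gamma-\cos\gamma$. As $c\to\infty$, it gives $\gamma\to\pi/2$ and $1-\sin\gamma\sim\pi/\sqrt c$. Hence
$$\frac1{\kappa(c)}=\frac{4+4\sqrt c\cos\gamma+(c-1)(1-\sin\gamma)}{2(c+1)+4\sqrt c\cos\gamma}\sim\frac{\pi}{2\sqrt c}.\qquad∎$$

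## Appendix B: Proof of Theorem 1

**Memory and failure events.** The bit count follows from step 2. The number of distinct kept samples is Poisson with mean at most $TM$.

Overflow requires more than $2TM$ such samples, which has probability at most $1/(TM)$ by Chebyshev's inequality. Two samples share an interval with probability at most $(TM)^2/(2T^2M^3)=1/(2M)$. At an additive cost of $1/M$, we may therefore analyze the algorithm with exact identities and no cap.

**Estimation.** Put $e_k=\|\hat a_k-a_k\|_1/\tau_k$ and $e=\|\hat v-v\|_1$. The count $M\hat a_k(z)$ is Poisson with mean $Ma_k(z)$. Cauchy–Schwarz gives
$$\mathbb Ee_k\le\sqrt{N/(M\tau_k)}.$$

The samples with $\omega<M/(n\rho)$ form a Poisson population of mean $M/\rho$. Unseen samples contribute $\hat g(0)=0$. Before truncation at zero, $\hat v(z)$ thus has mean $v(z)$ and variance $(\rho/M)p(z)\mathbb E[\hat g(O)^2\mid z]$.

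Since $\mathbb E\binom Od^2\le\binom Td^2\rho^d$, we have $\mathbb E\hat g(O)^2\le C_T\rho^{-j}$. Truncation only reduces the error, so
$$\mathbb Ee\le C_T\sqrt{N/(M\rho^{j-1})}.$$

**Ranking.** Set $\hat p=p\hat v/v$, with $\hat p=0$ where $v=0$. Then $\hat v/c_j\le\hat p\le\hat v$ and $\|\hat p-p\|_1\le e$. For every $f$,
$$|\mathcal L(f;\hat a_k,\hat p)-\mathcal L(f;a_k,p)|\le\tau_k(e_k+e+e_ke).$$
The same bound holds for the minima. Let $R_k^*=\min R_k$. Proposition 1 and (2) give, conditionally on the data,
$$\mathbb ER_k(\hat f_k)\le\kappa_jR_k^*+\frac{(\kappa_j-1)\tau_k}{2(1-\tau_k)}+2(1+\kappa_j)(e_k+2e).$$
Here we used $e_ke\le e$ when $e_k\le1$. When $e_k>1$, the bound is trivial. Take expectations and average over $k$. ∎

## Appendix C: Proof of Theorem 2

### C.1 The Hard Family

Write $c=c_j$ and $J=K/T$, and identify each $\mathbb K^t$ with $[J]$.

**Matching moments.** Problem (3) is a linear program. Its dual provides nonnegative measures $\mu^0,\mu^1$ on $[T]$, of total masses $1$ and $c$, with
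$$\sum_\nu\mu^0(\nu)\nu^d=\sum_\nu\mu^1(\nu)\nu^d\qquad(1\le d\le j).\tag{11}$$
Their common first moment $\bar\nu$ satisfies $c\le\bar\nu\le T$.

**Discretizing the extremal law.** Given integers $n_1,\dots,n_G\in[0,G]$, put $u_i=1/(1+(c-1)n_i/G)$. Choose $i$ uniformly, and let $W_G=cu_i$ with probability $n_i/G$ and $W_G=u_i$ otherwise. Set
$$m_G=\mathbb E\min(W_G,W_G')\le1.$$

An admissible law is determined by the distribution of $q=\Pr(W=cu\mid u)\in[0,1]$. The quantity $\mathbb E\min(W,W')$ is weakly continuous in this distribution. Rounding quantiles approximates any distribution of $q$ by a uniform law on points $n_1/G,\dots,n_G/G$. By Lemma 1, we can choose $G=G(T,\varepsilon)$ and the $n_i$ so that
$$1/m_G\ge\kappa_j-\varepsilon.$$

**Random label sets.** We use systematic sampling. Given $d$ items and $\theta\in(0,1]$, draw $U$ uniformly from $[0,1)$ and select item $i$ if $[(i-1)\theta,i\theta)$ meets $U+\mathbb Z$. Each item is selected with probability $\theta$. The set has size at least $\lfloor d\theta\rfloor$ and takes at most $d+1$ values.

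Define
$$h=\min\left\{1,\frac{2(1-\tau)r+\tau}{m_G}\right\}.$$
By (6), $h\ge2r\ge T\tau$. Let $\mathbb S\subseteq[J]$ be a systematic sample with inclusion probability $h$. Since $hJ\ge1$, it has $|\mathbb S|>hJ/2$.

**The distributions.** Put $N_0=KG^2$ and $L=\lfloor N/N_0\rfloor$. The types are
$$z=(l,i,i',\mathbb S),\qquad l\in[L],\quad i,i'\in[G].$$
There are at most $N$ of them, and unused types receive mass zero. Call $l$ the *block* of $z$, and set $\bar p(z)=\Pr(\mathbb S)/(LG^2)$.

The hidden parameter is $w=(w_1,\dots,w_L)$. The $w_l$ are independent uniformly random binary $G\times G$ matrices with $n_i$ ones in row $i$. Write $w(z)=w_l(i,i')$. A sample from $P_w$ is generated as follows.

1. Draw $(z,\nu)$ with probability $\bar p(z)u_i\mu^{w(z)}(\nu)$.
2. Choose $\nu$ of the tasks uniformly.
3. Independently in each chosen task, draw the positive labels as a systematic sample from $\mathbb S$ with inclusion probability $\theta_i=T\tau/(h\bar\nu u_i)$. All remaining labels are zero.

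The type marginal is $p_w(z)=\bar p(z)u_ic^{w(z)}$. The factor $u_ic^{w(z)}$ averages to one along each row. Thus every block has mass $1/L$, and $\mathbb E_wp_w=\bar p$.

Since $1\le\bar\nu u_i\le T$, we have $\tau/h\le\theta_i\le1$. Also, $|\mathbb S|\theta_i>J\tau/2\ge1$. The chosen tasks are therefore exactly the active ones.

The probability that the type is $z$ and task $t$ is active equals $\bar p(z)u_i\bar\nu/T$. Neither this probability nor step 3 depends on $w$, which proves part 1.

Furthermore, $a_k(z)=(\tau/h)\bar p(z)\mathbf 1\{k\in\mathbb S\}$, so $\tau_k=\tau$. Equation (1) gives
$$\mathcal L^*(a_k,p_w)=\frac{\tau hm_G}2,\qquad\mathcal L^*(a_k,\bar p)=\frac{\tau h}2.\tag{12}$$
By (2), $R^*=(hm_G-\tau)/(2(1-\tau))\le r$. Hence $P_w\in\mathcal P_N$.

### C.2 Bound for the Retained Information

We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use $\sum_iI(\xi;X_i)\le I(\xi;(X_i)_i)$ for independent $X_i$.

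**Lemma 2 (Thinning).** Let $X$ be a Poisson process with finite atomless intensity. Obtain $Z$ by retaining points independently, with location-dependent probabilities at most $\delta\le1$. If $\xi$ and $Z$ are independent given $X$, then $I(\xi;Z)\le2\delta I(\xi;X)$.

*Proof.* Color the points independently and uniformly with $d=\lfloor1/\delta\rfloor\ge1/(2\delta)$ colors. The color classes $X_1,\dots,X_d$ are independent. By symmetry, $d\,I(\xi;X_1)\le I(\xi;X)$. We can generate $Z$ by thinning $X_1$ further, so data processing finishes the proof. ∎

**Lemma 3 (Most blocks stay hidden).** Let $\delta=\min\{1,8T\rho\}^j$. For every $b$-bit learner, there are laws $Q_1,\dots,Q_L$, not depending on $w$, such that
$$\bar\Delta:=\frac1L\sum_l\mathbb E_{w_l}\mathrm{TV}\big(\mathrm{Law}(\hat f\mid w_l),Q_l\big)\le T\sqrt{\delta b/L}.$$

*Proof.* First suppose $8T\rho\ge1$. The seed and $\mathbb D^T$ are independent of $w$, so $\sum_lI(w_l;\hat f)\le I(w;\hat f)\le b$. Take $Q_l=\mathrm{Law}(\hat f)$ and apply the inequalities of Pinsker and Jensen.

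Now suppose $8T\rho<1$. Given the inputs shown to the tasks, their visible labels are independent across records, with laws depending only on the types. We treat these labels as private randomness used at each stage.

*Step 1: the occurrence patterns nearly agree.* Fix $w$. For nonempty $A\subseteq[T]$, let $X_A$ contain the inputs shown to exactly the tasks in $A$. These are independent Poisson processes. At a type with $w(z)=e$, write their intensities as $n\bar p(z)u_i\lambda_A^e$, where $\lambda_A^e$ does not otherwise depend on $z$.

For nonempty $B\subseteq[T]$,
$$\Lambda_B^e:=\sum_{A\supseteq B}\lambda_A^e=\rho^{|B|}\sum_\nu\mu^e(\nu)\binom\nu{|B|}\Big/\binom T{|B|}.$$
By (11), $\Lambda_B^0=\Lambda_B^1$ when $|B|\le j$. Let $\Lambda$ be the common value for singletons. We have
$$0\le\Lambda_B^e\le\rho^{|B|-1}\Lambda,\qquad\lambda_{\{t\}}^e\ge(1-\rho)^{T-1}\Lambda\ge\tfrac78\Lambda.$$
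Inclusion–exclusion gives $\lambda_A^e=\sum_{B\supseteq A}(-1)^{|B\setminus A|}\Lambda_B^e$. For every $t$ and $e$, it follows that
$$\sum_{A\ni t}|\lambda_A^0-\lambda_A^1|\le\Lambda\sum_{d\ge j}\binom{T-1}d(2\rho)^d\le\tfrac43(2T\rho)^j\Lambda\le\delta\lambda_{\{t\}}^e.\tag{13}$$

Define reference intensities by
$$\bar\lambda_A=\max(\lambda_A^0,\lambda_A^1)\quad(|A|\ge2),\qquad\bar\lambda_{\{t\}}=\Lambda-\sum_{A\ni t,\,|A|\ge2}\bar\lambda_A.$$
For either $e$,
$$\bar\lambda_{\{t\}}+\sum_{A\ni t,\,|A|\ge2}(\bar\lambda_A-\lambda_A^e)=\lambda_{\{t\}}^e.\tag{14}$$
By (13), the sum in (14) is at most $\delta\lambda_{\{t\}}^e$. In particular, $\bar\lambda_{\{t\}}\ge0$.

*Step 2: the blocks share the memory.* Let $\mathcal C$ consist of the seed and all $X_A$ with $|A|\ge2$. Let $E_l^t$ be the part of $X_{\{t\}}$ in block $l$. These processes are independent of one another and of $\mathcal C$. Thus, for $t<T$,
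$$I_{t,l}:=I(\mathcal M^t;E_l^t\mid\mathcal C)\qquad\text{satisfies}\qquad\sum_lI_{t,l}\le b.\tag{15}$$

*Step 3: add repetitions to one block.* Fix $l$. On that block, draw fresh independent Poisson processes $Y_A$. Their intensities are $n\bar p(z)u_i$ times $\bar\lambda_A-\lambda_A^{w(z)}$ for $|A|\ge2$, and $n\bar p(z)u_i$ times $\bar\lambda_A$ for $|A|=1$.

Put $\tilde E^t=\bigcup_{A\ni t}Y_A$. By (14), $\tilde E^t$ has the same law as $E_l^t$.

For $0\le t\le T-1$, let *experiment $t$* run the learner with $E_l^{t'}$ replaced by $\tilde E^{t'}$ for all $t'>t$. Experiment $T-1$ has the true input law. In experiment $0$, block $l$ has the reference intensities, so the output law does not depend on $w_l$.

Compare experiments $t-1$ and $t$. Write $\xi=(\mathcal C,\mathcal M^t)$ and $\tilde E^{>t}=(\tilde E^{t+1},\dots,\tilde E^T)$. Both experiments produce the output from $(\xi,\tilde E^{>t})$ by the same randomized map. The law of this pair in experiment $t$ is the product of its two marginals in experiment $t-1$. The KL divergence between the outputs is therefore at most $I(\xi;\tilde E^{>t})$, computed in experiment $t-1$.

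Let $Z=\bigcup_{A\ni t,\,|A|\ge2}Y_A$. In experiment $t-1$, the variable $\xi$ depends on the $Y_A$ only through $\tilde E^t=Y_{\{t\}}\cup Z$. Also, $Y_{\{t\}}$ is independent of $(Z,\tilde E^{>t})$. Hence
$$\xi\ -\ \tilde E^t\ -\ Z\ -\ \tilde E^{>t}$$
is a Markov chain. By (13) and (14), $Z$ is an independent thinning of $\tilde E^t$ with retention probabilities at most $\delta$. Lemma 2 gives
$$I(\xi;\tilde E^{>t})\le I(\xi;Z)\le2\delta I(\xi;\tilde E^t)=2\delta I_{t,l}.$$
The equality holds because the inputs through task $t$, together with $\mathcal C$, have their true joint law in this experiment.

*Step 4: combine the experiments.* By Pinsker's inequality and the triangle inequality, the true output is within total variation distance $\sum_{t<T}\sqrt{\delta I_{t,l}}$ of the output of experiment $0$. By (15), the average over $l$ is at most $T\sqrt{\delta b/L}$, for every $w$.

Let $Q_l$ be the output law of experiment $0$, averaged over the other blocks' parameters. Convexity of total variation finishes the proof. ∎

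### C.3 From Information to Macro-AUC

Fix $k$. For any ranking $f$, write
$$\mathcal L(f;a_k,p_w)=\mathcal L(f;a_k,\bar p)+\sum_l\zeta_l(f,w_l),$$
where
$$\zeta_l(f,w_l)=\sum_{z'\text{ in block }l}\big(p_w(z')-\bar p(z')\big)\sum_za_k(z)\psi\big(f(z)-f(z')\big).$$
The inner sum lies in $[0,\tau]$, and both measures give the block mass $1/L$. Thus $|\zeta_l|\le\tau/L$. For fixed $f$, we also have $\mathbb E_{w_l}\zeta_l(f,w_l)=0$.

Comparing the output with an independent draw from $Q_l$, block by block, and using (12), we obtain
$$\mathbb E\,\mathcal L(\hat f_k;a_k,p_w)\ge\tau h/2-2\tau\bar\Delta.$$
By (2) and $\tau\le1/2$,
$$\mathbb ER(\hat f)\ge\frac{h-\tau}{2(1-\tau)}-4\bar\Delta.$$
The definitions of $h$ and $m_G$ give
$$\frac{h-\tau}{2(1-\tau)}=\min\left\{\frac12,\ \frac r{m_G}+\Big(\frac1{m_G}-1\Big)\frac\tau{2(1-\tau)}\right\}\ge V_j-\varepsilon.$$

Apply Lemma 3 and $L\ge N/(2N_0)$. Some $w$ has risk at least the average over $w$, which proves part 2.

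If the datasets are drawn independently, part 1 makes their joint law independent of $w$. We may then take $\bar\Delta=0$ for any amount of memory, which proves part 3. ∎
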